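\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\|#1\|}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\B{\mathcal{B}}
\def\f{\mathbf{f}}
\def\b{\mathbf{b}}
\def\g{\mathbf{g}}
\def\x{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bc{\mathbf{c}}
\def\fpriv{\mathbf{f}_{\mathrm{priv}}}
\def\fopt{\mathbf{f}_0}
\def\priveps{\epsilon_p}
\def\geneps{\epsilon_g}

\title{Objective Perturbation without Convexity:\\ Private Empirical Risk Minimization at the Gaussian Width Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation, due to Chaudhuri, Monteleoni and Sarwate, trains a linear classifier privately when the loss is smooth and convex and the regularizer is smooth and strongly convex. For convex problems, the optimal cost of $(\epsilon,\delta)$-differential privacy is now known to be of order $\sqrt d/(n\epsilon)$. Without convexity, the best general bound has been $d/(n\epsilon)$, from the exponential mechanism. We show that convexity is not needed for the better rate. Our method, \emph{nested objective perturbation}, accepts any Lipschitz loss of a linear prediction, any regularizer that is bounded below, and any bounded hypothesis set. It returns a member of that set with excess objective $\tilde O(\omega/(n\epsilon))$, where $\omega$ is the Gaussian width of the set. Under concentrated differential privacy, this rate is optimal up to logarithmic factors for every hypothesis set, in the worst case over regularizers. We derive generalization bounds, including the dimension-free rate $\tilde O(1/\sqrt{n\epsilon})$ for linear and kernel predictors with nonconvex losses. The results concern sample size: the algorithm does not run in polynomial time.
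\end{abstract}

\section{Introduction}

A classifier trained on personal records can reveal those records. Differential privacy \cite{DMNS} limits this risk, and a basic question is how many additional examples a learner needs in order to provide it.

Chaudhuri, Monteleoni and Sarwate \cite{CMS} studied this question for regularized empirical risk minimization (ERM). Their objective perturbation method adds a random linear term to the objective and then minimizes. Their main result (Theorems 2 and 4 of the arXiv version) assumes a convex loss with $|\ell'|\le1$ and $|\ell''|\le c$, and a twice differentiable, strongly convex regularizer. It states that the method is $\priveps$-differentially private. It also states that, with the $L_2$ regularizer and with probability $1-2\delta$, the output has expected loss within $\geneps$ of a reference classifier $\fopt\in\bbR^d$ once
\begin{equation}\label{eq:cms}
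n>C\max\left(\frac{\norm{\fopt}^2\log(1/\delta)}{\geneps^2},\ \frac{c\norm{\fopt}^2}{\geneps\priveps},\ \frac{d\log(d/\delta)\norm{\fopt}}{\geneps\priveps}\right).
\end{equation}

Later work removed the need for smoothness and, under $(\priveps,\delta_p)$-differential privacy, replaced $d$ by $\sqrt d$. These improvements rely on convexity. They do not cover the ramp or sigmoid losses. They also do not cover logistic regression when the classifier must be sparse, quantized or of low rank. For such problems the general tool is the exponential mechanism, whose cost is again linear in the dimension. For arbitrary nonconvex Lipschitz functions that cost is essentially unavoidable \cite{GLOT}.

In this paper we show that it can be avoided for linear prediction. The only property of the objective that we use is that each example contributes a Lipschitz function of one inner product. The contributions are as follows.
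\begin{itemize}
\item We introduce nested objective perturbation and prove that it is private, with no convexity or differentiability assumption on the loss, the regularizer or the hypothesis set (Theorem~\ref{thm:priv}).
\item We bound its error by the Gaussian width of the hypothesis set, times one logarithmic factor (Theorems~\ref{thm:emp} and~\ref{thm:gen}). On a Euclidean ball, this deletes the middle term of \eqref{eq:cms} and replaces $d$ by $\sqrt d$ in the last, up to logarithms. For $s$-sparse classifiers it replaces $d$ by $\sqrt s$.
\item We prove a nearly matching lower bound for every hypothesis set under concentrated differential privacy (Theorem~\ref{thm:lower}).
\item We obtain the dimension-free sample size $\tilde O(\norm{\fopt}^2/(\geneps^2\priveps))$ for every Lipschitz loss, for both linear and kernel predictors (Theorem~\ref{thm:kernel}).
\end{itemize}

There are two costs relative to \cite{CMS}. First, our algorithm is not efficient; the problems it covers are NP-hard even without privacy. Second, the improvement from $d$ to $\sqrt d$ requires $\delta_p>0$. That is necessary for outputs in a ball, even with a linear loss \cite{BST}. When $\delta_p=0$, the same algorithm recovers \eqref{eq:cms} up to logarithms, without convexity.

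\subsection{Related Work}

For convex problems, Kifer, Smith and Thakurta \cite{KST} extended objective perturbation to constraints, nonsmooth regularizers and Gaussian noise. Optimal empirical and population rates were found in \cite{BST,BFTT}, and Gopi, Lee and Liu \cite{GLL} attained them with a regularized exponential mechanism. Talwar, Thakurta and Zhang \cite{TTZ} proved Gaussian width bounds for convex losses on convex sets; theirs is the closest earlier statement to Theorem~\ref{thm:emp}. Recent variants of objective perturbation use random quadratic terms \cite{CC} or release a gradient descent iterate \cite{WA}.

Dimension-free bounds for convex losses of linear predictions appear in \cite{JT,SSTT}. Arora et al.\ \cite{ABGMU} showed that, for unconstrained outputs and a reference classifier of unit norm, the optimal cost of privacy is $\min\{\sqrt d/(n\priveps),1/\sqrt{n\priveps}\}$ up to logarithms. We attain both terms without convexity.

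For nonconvex problems, Neel et al.\ \cite{NRVW} studied objective perturbation with an optimization oracle. Ganesh et al.\ \cite{GLOT} showed that the $\tilde O(d/(n\priveps))$ cost of the exponential mechanism \cite{MT} is nearly optimal for general Lipschitz functions. That mechanism can be run after a random projection, as Bassily, Mohri and Suresh \cite{BMS} do to obtain margin bounds. For the excess risk of a general Lipschitz loss, this approach gives $\tilde O((n\priveps)^{-1/3})$. We know of no better published bounds for nonconvex losses of linear predictions that hold for all data distributions.

Several of our tools are borrowed. The recursion \eqref{eq:phi} is the one in the Parisi formula for spin glasses; see \cite{Pan}. Nested exponential weights with several temperatures are also used for chaining in online learning \cite{GG}. The idea that Gaussian tilts concentrate a measure underlies Eldan's stochastic localization \cite{Eld}. Lemma~\ref{lem:contract} is a form of the contraction principle \cite{LT,Mau}, proved by the usual Sudakov--Fernique interpolation. Lemma~\ref{lem:value} extends Vitale's inequality for the Wills functional \cite{Vit} to several temperatures. Our contribution is the mechanism and its privacy analysis.

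\section{Model}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences. Throughout, $\g\sim\mathcal N(0,I_d)$ and $0<\delta\le1/e$.

\subsection{Empirical Risk Minimization}

A dataset $\D$ consists of $n$ pairs $(\x_i,y_i)$ with $\x_i\in\bbR^d$, $\norm{\x_i}\le1$ and $y_i\in\{-1,1\}$. The goal is to minimize
\[
J(\f,\D)=\frac1n\sum_{i=1}^n\ell(y_i\f^T\x_i)+\Lambda N(\f)
\]
over a nonempty set $\F$ contained in the centered ball of radius $\nu$. The \emph{Gaussian width} of $\F$ is $\omega(\F)=\E\sup_{\f\in\F}\g^T\f$. It is at most $\nu\sqrt d$.

Let $M(r)$ be the largest size of a subset of $\F$ whose pairwise distances exceed $r$. Then $M(r)$ balls of radius $r$ cover $\F$, and comparing volumes gives $M(r)\le(1+2\nu/r)^d$. We use the two-sided Sudakov inequality \cite[Theorem 8.1.13]{Ver}: with $S=\sup_{r>0}r\sqrt{\log M(r)}$,
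\begin{equation}\label{eq:sud}
S/C\le\omega(\F)\le CS\log(2d).
\end{equation}

\subsection{Assumptions on loss and regularizer}

We assume only that $\ell:\bbR\to\bbR$ is $1$-Lipschitz, that $N:\F\to\bbR$ is bounded below, and that $\Lambda\ge0$. None of $\ell,N,\Lambda,\F$ depends on the data.

Two datasets are \emph{neighbors} if they differ in one entry. Suppose $\D'$ is obtained from $\D$ by replacing $(\x,y)$ with $(\x',y')$, and put $\phi=n(J(\cdot,\D)-J(\cdot,\D'))$. Then $|\phi(\bu)-\phi(\bv)|\le|\x^T(\bu-\bv)|+|\x'^T(\bu-\bv)|$. So the matrix $X$ with rows $\sqrt2\,\x^T$ and $\sqrt2\,\x'^T$ satisfies $\norm{X}_F\le2$ and
\begin{equation}\label{eq:lip}
|\phi(\bu)-\phi(\bv)|\le\norm{X(\bu-\bv)}\qquad\text{for all }\bu,\bv.
\end{equation}
The privacy proof uses nothing else about $J$.

\subsection{Privacy model}

For $\alpha>1$, the R\'enyi divergence is $D_\alpha(Q'\|Q)=\frac1{\alpha-1}\log\E_Q[(dQ'/dQ)^\alpha]$. It is nondecreasing in $\alpha$, and it cannot increase when part of the output is discarded.

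\begin{definition}
An algorithm is $(\priveps,\delta_p)$-differentially private if its output laws $Q,Q'$ on any two neighbors satisfy $Q'(E)\le e^{\priveps}Q(E)+\delta_p$ for all events $E$. It satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) if they satisfy $D_\alpha(Q'\|Q)\le\rho\alpha$ for all $\alpha>1$.
\end{definition}

We use two results of Bun and Steinke \cite{BS} about $\rho$-zCDP algorithms. First, on datasets that differ in $k$ entries, $D_\alpha(Q'\|Q)\le k^2\rho\alpha$. Second, such an algorithm is $(\rho+2\sqrt{\rho\log(1/\delta_p)},\delta_p)$-differentially private. Hence, for $\priveps\le1$ and $0<\delta_p\le1/e$, we obtain $(\priveps,\delta_p)$-differential privacy by taking
\begin{equation}\label{eq:rho}
\sqrt\rho=\frac{\priveps}{3\sqrt{\log(1/\delta_p)}}.
\end{equation}

\section{Privacy-preserving ERM}

\subsection{Nested objective perturbation}

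The algorithm selects from a finite set $\W\subseteq\F$ that is fixed in advance. Lemma~\ref{lem:net} will provide a suitable $\W$. Let $R>0$ be an upper bound on its diameter.

As in \cite{CMS}, we add a random linear term and a fixed quadratic term to the objective. The linear term is now drawn in $T$ stages, each from a Gaussian that is reweighted according to the data. The reason is as follows. The privacy loss of an exponential mechanism at inverse temperature $\beta$ is roughly $\beta$ times the fluctuation of one person's loss under the output law. Stage $j$ will confine the eventual value of $\f^T\x$, for any fixed $\x$, to a range of about $1/(\beta_j\sigma)$. The next stage can therefore use twice the inverse temperature at the same privacy cost.

Given $\rho>0$ and an integer $T\ge1$, set
\[
\sigma=30\sqrt{T/\rho},\qquad \beta_j=2^{j-1}\frac{\sqrt\rho}{3R}\quad(1\le j\le T+1),\qquad \lambda=\sigma^2\sum_{j=1}^T\beta_j .
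\]
Let $\gamma=\mathcal N(0,\sigma^2I_d)$ and $q(\f)=\frac12\norm{\f}^2$. We regard a function $G:\W\to\bbR$ as a point of $\bbR^{\W}$. We identify a vector $\b\in\bbR^d$ with the function $\f\mapsto\b^T\f$, so that $G+\b$ is again a function on $\W$. Define
\begin{equation}\label{eq:phi}
\Phi_T(G)=\frac1{\beta_{T+1}}\log\sum_{\f\in\W}e^{\beta_{T+1}G(\f)},\qquad
\Phi_{j-1}(G)=\frac1{\beta_j}\log\E_{\b\sim\gamma}\,e^{\beta_j\Phi_j(G+\b)}\quad(1\le j\le T).
\end{equation}
By these definitions, each distribution in Algorithm~\ref{alg:main} has total mass one. Adding a constant to $G_0$ changes none of them.

\begin{algorithm}[ht]
\caption{ERM with nested objective perturbation}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} Data $\D$, set $\W$, parameters $R$, $\rho$, $T$.
\STATE \textbf{Output:} Classifier $\fpriv\in\W$.
\STATE Let $G_0=-nJ(\cdot,\D)-\lambda q$.
\FOR{$j=1,\dots,T$}
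\STATE Draw $\b_j$ with density $\b\mapsto\exp\big(\beta_j[\Phi_j(G_{j-1}+\b)-\Phi_{j-1}(G_{j-1})]\big)$ relative to $\gamma$.
\STATE Let $G_j=G_{j-1}+\b_j$.
\ENDFOR
\STATE Set $\fpriv=\f$ with probability $\exp\big(\beta_{T+1}[G_T(\f)-\Phi_T(G_T)]\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy guarantees}

\begin{theorem}\label{thm:priv}
If $\ell$ is $1$-Lipschitz, then Algorithm~\ref{alg:main} satisfies $\rho$-zCDP, for every $N$, $\W$ and $T$. It is also $(2^T\sqrt\rho,0)$-differentially private.
\end{theorem}

Write $\E_j$ for expectation over a run on $\D$, conditional on $\b_1,\dots,\b_j$. The proof works with the second differences
\[
\Gamma_j(G;\psi)=\Phi_j(G+\psi)+\Phi_j(G-\psi)-2\Phi_j(G).
\]
It relies on Lemmas~\ref{lem:hess} and~\ref{lem:local}, which are proved afterwards.

\begin{proof}
Fix neighbors $\D,\D'$, with $\phi$ and $X$ as in \eqref{eq:lip}. The run on $\D'$ starts from $G_0+\phi$. Let $Q$ and $Q'$ be the laws of the whole sequence $(\b_1,\dots,\b_T,\fpriv)$ on the two inputs. Put
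\[
\Delta_j=\Phi_j(G_j+\phi)-\Phi_j(G_j)\quad(0\le j\le T),\qquad \Delta_{T+1}=\phi(\fpriv).
\]
Dividing the densities in the algorithm gives
\[
Z:=\log\frac{dQ'}{dQ}=\sum_{j=1}^{T+1}Z_j,\qquad Z_j=\beta_j(\Delta_j-\Delta_{j-1}).
\]
By Lemma~\ref{lem:hess}, every $\Delta_j$ lies in $[\min_\W\phi,\max_\W\phi]$. This interval has length at most $2R$, by \eqref{eq:lip}. Since
\[
Z=\beta_1(\Delta_{T+1}-\Delta_0)+\sum_{j=1}^T(\beta_{j+1}-\beta_j)(\Delta_{T+1}-\Delta_j),
\]
we have $|Z|\le2R\beta_{T+1}\le2^T\sqrt\rho$. This proves the second claim.

For the first claim, fix $\alpha>1$ and let $s=2\alpha$. We begin by showing that
\begin{equation}\label{eq:step}
\E_j\,e^{sZ_{j+1}}\le e^{A_j}\qquad(0\le j\le T),
\end{equation}
where $A_0=s^2\beta_1^2R^2/2$ and $A_j=\beta_{j+1}\Gamma_j(G_j;s\phi)$ for $j\ge1$.

The variable $Z_1$ ranges over an interval of length at most $2R\beta_1$, and $\E Z_1\le\log\E e^{Z_1}=0$. Hoeffding's lemma therefore gives \eqref{eq:step} for $j=0$.

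For $1\le j<T$, convexity of $\Phi_{j+1}$ and $s\ge1$ imply
\[
\Phi_{j+1}(G_{j+1})+s\Delta_{j+1}\le\Phi_{j+1}(G_{j+1}+s\phi).
\]
Writing out the density of $\b_{j+1}$ and applying \eqref{eq:phi}, we obtain
\[
\E_j\,e^{sZ_{j+1}}\le\exp\Big(\beta_{j+1}\big[\Phi_j(G_j+s\phi)-\Phi_j(G_j)-s\Delta_j\big]\Big).
\]
For $j=T$ this holds with equality, by the definition of $\Phi_T$. Convexity of $t\mapsto\Phi_j(G_j+t\phi)$ at the points $-s<0<1$ gives $-s\Delta_j\le\Phi_j(G_j-s\phi)-\Phi_j(G_j)$. This proves \eqref{eq:step}.

Next we bound $A_j$ for $j\ge1$. The function $t\mapsto\Gamma_j(G_j;t\phi)$ is convex and vanishes at zero, so $4\Gamma_j(G_j;s\phi)\le\Gamma_j(G_j;4s\phi)$. As $\beta_{j+1}=2\beta_j$, it follows that $A_j\le\frac{\beta_j}2\Gamma_j(G_j;4s\phi)$. Lemma~\ref{lem:local}, applied to $4s\phi$ and $4sX$, yields
\begin{equation}\label{eq:A}
\E_{j-1}\,e^{A_j}\le\exp(16\pi s^2/\sigma^2).
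\end{equation}

Let $A=\sum_{j=0}^TA_j$. Each $A_j$ is determined by $\b_1,\dots,\b_j$. Successive conditioning in \eqref{eq:step} gives $\E e^{sZ-A}\le1$, and in \eqref{eq:A} it gives $\E e^{A}\le\exp(A_0+16\pi Ts^2/\sigma^2)$. By the Cauchy--Schwarz inequality,
\[
\log\E e^{\alpha Z}\le\tfrac12\log\E e^{sZ-A}+\tfrac12\log\E e^{A}
\le\alpha^2\Big(\beta_1^2R^2+\frac{32\pi T}{\sigma^2}\Big)
=\alpha^2\rho\Big(\frac19+\frac{32\pi}{900}\Big)\le\frac{\alpha^2\rho}4 .
\]
For $\alpha\ge2$ this gives $D_\alpha(Q'\|Q)\le\rho\alpha/2$. For $1<\alpha<2$ we then have $D_\alpha(Q'\|Q)\le D_2(Q'\|Q)\le\rho$. Discarding $\b_1,\dots,\b_T$ completes the proof.
\end{proof}

The first lemma shows that the Hessian of each $\Phi_j$ is the Laplacian of a weighted graph on $\W$. This depends on the $\beta_j$ being increasing. We write $\partial_\bu$ for the derivative with respect to the coordinate $G(\bu)$.

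\begin{lemma}\label{lem:hess}
Each $\Phi_j$ has bounded, continuous first and second derivatives, and its gradient is a probability vector. Thus $\Phi_j$ is nondecreasing, and $\Phi_j(G+t)=\Phi_j(G)+t$ for constants $t$. Moreover, $a_{\bu\bv}:=-\partial_\bu\partial_\bv\Phi_j\ge0$ for $\bu\ne\bv$, and
\begin{equation}\label{eq:lap}
\psi^T(\nabla^2\Phi_j)\psi=\frac12\sum_{\bu\ne\bv}a_{\bu\bv}\,(\psi(\bu)-\psi(\bv))^2\qquad\text{for all }\psi\in\bbR^\W.
\end{equation}
In particular, $\Phi_j$ is convex.
\end{lemma}

\begin{proof}
We prove the first sentence by downward induction on $j$, together with
\begin{equation}\label{eq:sub}
\partial_\bu\partial_\bv\Phi_j+\beta_{j+1}\,\partial_\bu\Phi_j\,\partial_\bv\Phi_j\le0\qquad(\bu\ne\bv).
\end{equation}
For $j=T$, direct differentiation gives both claims, with equality in \eqref{eq:sub}.

Suppose they hold for $j\ge1$. Then $\Phi_j(G+\b)$ is Lipschitz in $\b$, so the expectation in \eqref{eq:phi} is finite and may be differentiated twice by dominated convergence. Let $\langle\cdot\rangle$ denote the average of a quantity evaluated at $G+\b$, where $\b$ has law proportional to $e^{\beta_j\Phi_j(G+\b)}\gamma(d\b)$. For all $\bu,\bv$,
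\begin{align}
\partial_\bu\Phi_{j-1}&=\langle\partial_\bu\Phi_j\rangle,\label{eq:grad}\\
\partial_\bu\partial_\bv\Phi_{j-1}+\beta_j\,\partial_\bu\Phi_{j-1}\,\partial_\bv\Phi_{j-1}
&=\langle\partial_\bu\partial_\bv\Phi_j+\beta_j\,\partial_\bu\Phi_j\,\partial_\bv\Phi_j\rangle.\nonumber
\end{align}
These identities give the first sentence for $j-1$. For $\bu\ne\bv$ the last average is nonpositive, by \eqref{eq:sub}, $\beta_j\le\beta_{j+1}$ and the nonnegativity of the gradient. This completes the induction.

Inequality \eqref{eq:sub} implies $a_{\bu\bv}\ge0$. The gradient sums to one, so each row of the Hessian sums to zero. This gives \eqref{eq:lap}.
\end{proof}

The Laplacian form allows us to replace a nonlinear loss by a random linear one.

\begin{lemma}\label{lem:contract}
Let $\phi$ satisfy \eqref{eq:lip} on $\W$ for some matrix $X$. Let $\xi$ be a standard Gaussian vector and $\kappa=\sqrt{\pi/2}$. Then, for all $j$ and $G$,
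\[
\Gamma_j(G;\phi)\le\E_\xi\,\Gamma_j(G;\kappa X^T\xi).
\]
\end{lemma}

\begin{proof}
Let $\zeta\sim\mathcal N(0,1)$ be independent of $\xi$. For $t\in[0,1]$, define the Gaussian element $Y_t=\kappa(\sqrt{1-t}\,\zeta\phi+\sqrt t\,X^T\xi)$ of $\bbR^\W$. Gaussian integration by parts and \eqref{eq:lap} give, for $0<t<1$,
\[
\frac{d}{dt}\E\,\Phi_j(G+Y_t)=\frac{\kappa^2}4\sum_{\bu\ne\bv}\E[a_{\bu\bv}(G+Y_t)]\Big(\norm{X(\bu-\bv)}^2-(\phi(\bu)-\phi(\bv))^2\Big)\ge0.
\]
Both $Y_0$ and $Y_1$ are symmetric, so $\E\,\Gamma_j(G;\kappa\zeta\phi)\le\E\,\Gamma_j(G;\kappa X^T\xi)$. The function $t\mapsto\Gamma_j(G;t\phi)$ is even and convex, and $\E\,\kappa|\zeta|=1$. By Jensen's inequality, $\Gamma_j(G;\phi)\le\E\,\Gamma_j(G;\kappa\zeta\phi)$.
\end{proof}

The next lemma takes the place of strong convexity. The curvature of $\Phi_j$ may be very large at some points, but the reweighted noise rarely lands there.

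\begin{lemma}\label{lem:local}
Let $\phi$ be a fixed function satisfying \eqref{eq:lip} on $\W$ for some matrix $X$. For $1\le j\le T$,
\[
\E_{j-1}\exp\Big(\frac{\beta_j}2\Gamma_j(G_j;\phi)\Big)\le\exp\Big(\frac{\pi\norm{X}_F^2}{4\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
Given $\b_1,\dots,\b_{j-1}$, the Lebesgue density $p(\b)$ of $\b_j$ is proportional to $\exp(\beta_j\Phi_j(G_{j-1}+\b)-\norm{\b}^2/(2\sigma^2))$. For every $\bv\in\bbR^d$,
\[
\sqrt{p(\b+\bv)\,p(\b-\bv)}=p(\b)\exp\Big(\frac{\beta_j}2\Gamma_j(G_{j-1}+\b;\bv)-\frac{\norm{\bv}^2}{2\sigma^2}\Big).
\]
The left side integrates to at most one, by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:hell}
\E_{j-1}\exp\Big(\frac{\beta_j}2\Gamma_j(G_j;\bv)-\frac{\norm{\bv}^2}{2\sigma^2}\Big)\le1.
\end{equation}
Now let $\bv=\kappa X^T\xi$ with $\xi$ independent of the run, so that $\E_\xi\norm{\bv}^2=\frac\pi2\norm{X}_F^2$. Lemma~\ref{lem:contract} and Jensen's inequality give
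\[
\exp\Big(\frac{\beta_j}2\Gamma_j(G_j;\phi)-\frac{\pi\norm{X}_F^2}{4\sigma^2}\Big)
\le\E_\xi\exp\Big(\frac{\beta_j}2\Gamma_j(G_j;\bv)-\frac{\norm{\bv}^2}{2\sigma^2}\Big).
\]
Apply $\E_{j-1}$ to both sides and use \eqref{eq:hell}.
\end{proof}

\subsection{Application to classification}

Theorem~\ref{thm:priv} applies to the logistic loss and to the hinge loss without smoothing. It applies equally to the ramp loss $\min\{1,\max\{0,1-z\}\}$ and the sigmoid loss $1/(1+e^z)$. The regularizer may be the $L_1$ norm, the number of nonzero coordinates, or the rank of a matrix.

It also extends to models with $k$ outputs, in which the loss is a $1$-Lipschitz function of $(\f_1^T\x,\dots,\f_k^T\x)$ in the Euclidean norm. After the objective is divided by $\sqrt k$, condition \eqref{eq:lip} holds with $X$ formed by stacking $\sqrt{2/k}\,I_k\otimes\x^T$ and $\sqrt{2/k}\,I_k\otimes\x'^T$. Again $\norm{X}_F\le2$. The privacy guarantee is therefore unchanged, and the error in Theorem~\ref{thm:emp} below is multiplied by $\sqrt k$.

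\section{Generalization performance}

We first bound the excess objective on an arbitrary dataset. We then assume that the examples are drawn i.i.d.\ from a distribution $P$, and write
\[
L(\f)=\E_{(\x,y)\sim P}\,\ell(y\f^T\x),\qquad \bar J(\f)=L(\f)+\Lambda N(\f).
\]

\subsection{Nested objective perturbation}

\begin{theorem}\label{thm:emp}
For every dataset $\D$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
J(\fpriv,\D)-\min_{\f\in\W}J(\f,\D)\le\frac{30\,T\,\omega(\W)+3R\big(2^{-T}\log|\W|+\log(1/\delta)\big)}{n\sqrt\rho}.
\]
\end{theorem}

Thus $T=O(\log\log|\W|)$ stages suffice, and the size of $\W$ then enters only through this factor.

\begin{proof}
Let $H=-n(J(\cdot,\D)-\min_\W J(\cdot,\D))$. After adding a constant we may assume $G_0=H-\lambda q$. Fix $t>0$ and let $\B=\{\f\in\W:H(\f)<-t\}$. We may assume that $\B$ is nonempty. Define $\Phi^\B_j$ by \eqref{eq:phi}, with the same parameters but with the sum restricted to $\B$. By induction, $\Phi_j^\B\le\Phi_j$.

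Relative to $\gamma^{\otimes T}$ and counting measure, the density of $(\b_1,\dots,\b_T,\fpriv)$ at $\fpriv=\f$ is
\[
\exp\Big(\beta_{T+1}G_T(\f)-\sum_{j=1}^T(\beta_{j+1}-\beta_j)\Phi_j(G_j)-\beta_1\Phi_0(G_0)\Big).
\]
Replacing $\Phi_j$ by $\Phi_j^\B$ for $1\le j\le T$ can only increase this expression. If $\Phi_0$ is replaced as well, we get the density of the algorithm run on $\B$, whose total mass is one. Therefore
\[
\prob(\fpriv\in\B)\le\exp\big(\beta_1[\Phi_0^\B(G_0)-\Phi_0(G_0)]\big).
\]
Lemma~\ref{lem:value} gives $\Phi_0(G_0)\ge0$ and $\Phi_0^\B(G_0)\le-t+\sigma\sqrt T\,\omega(\W)+\log|\W|/\beta_{T+1}$. So the probability is at most $\delta$ for
\[
t=\sigma\sqrt T\,\omega(\W)+\frac{\log|\W|}{\beta_{T+1}}+\frac{\log(1/\delta)}{\beta_1}.
\]
Substituting the parameters and dividing by $n$ proves the theorem.
\end{proof}

The following lemma explains the choice of $\lambda$. The quadratic term offsets the reweighting of the noise, so that the perturbation costs no more than an ordinary Gaussian one.

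\begin{lemma}\label{lem:value}
For every nonempty $\B\subseteq\W$ and every $H:\W\to\bbR$,
\[
\max_{\f\in\B}H(\f)\le\Phi_0^\B(H-\lambda q)\le\E\max_{\f\in\B}\big(H(\f)+\sigma\sqrt T\,\g^T\f\big)+\frac{\log|\W|}{\beta_{T+1}}.
\]
\end{lemma}

\begin{proof}
For a single point $\f$, the Gaussian moment generating function gives
\[
\Phi_0^{\{\f\}}(G)=G(\f)+\sum_{j=1}^T\beta_j\sigma^2q(\f)=G(\f)+\lambda q(\f).
\]
The lower bound follows, because $\Phi_0^{\{\f\}}\le\Phi_0^\B$ for $\f\in\B$.

For the upper bound we use the Gaussian infimum-convolution inequality \cite{BG}: for every Lipschitz $h:\bbR^d\to\bbR$,
\begin{equation}\label{eq:bg}
\log\E_{\b\sim\gamma}\exp\Big(\inf_{\b'}\Big\{h(\b')+\frac{\norm{\b-\b'}^2}{2\sigma^2}\Big\}\Big)\le\E_{\b\sim\gamma}\,h(\b).
\end{equation}
Put $\lambda_j=\sigma^2\sum_{i=j+1}^T\beta_i$ and
\[
\Theta_j(H)=\E\max_{\f\in\B}\big(H(\f)+\sigma\sqrt{T-j}\,\g^T\f\big)+\frac{\log|\W|}{\beta_{T+1}}.
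\]
We show by downward induction that $\Phi_j^\B(H-\lambda_jq)\le\Theta_j(H)$ for all $H$. For $j=T$, bound the sum in \eqref{eq:phi} by $|\W|$ times its largest term.

Suppose the claim holds for $j\ge1$. For all $\b,\b',\f$, completing the square gives
\[
\b^T\f-\beta_j\sigma^2q(\f)\le\b'^T\f+\frac{\norm{\b-\b'}^2}{2\beta_j\sigma^2}.
\]
Consequently,
\[
\beta_j\Phi_j^\B(H-\lambda_{j-1}q+\b)\le\beta_j\Theta_j(H+\b-\beta_j\sigma^2q)\le\beta_j\Theta_j(H+\b')+\frac{\norm{\b-\b'}^2}{2\sigma^2}.
\]
Take the infimum over $\b'$ and apply \eqref{eq:bg} with $h(\b')=\beta_j\Theta_j(H+\b')$. By \eqref{eq:phi},
\[
\Phi_{j-1}^\B(H-\lambda_{j-1}q)\le\E_{\b\sim\gamma}\,\Theta_j(H+\b)=\Theta_{j-1}(H).
\]
The case $j=0$ is the required upper bound.
\end{proof}

We can now state the sample requirement for a general hypothesis set.

\begin{theorem}\label{thm:gen}
Let $0<\geneps\le\nu$. Run Algorithm~\ref{alg:main} with the set $\W$ of Lemma~\ref{lem:net} for $\tau=\geneps/6$, with $R=2\nu$, and with $T$ the least positive integer such that $2^T\ge\log|\W|$. Then
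\[
T\le C\log\Big(2+\min\Big\{\frac{\omega(\F)}{\geneps},\ d\log\frac{2\nu}{\geneps}\Big\}\Big).
\]
If the data are drawn i.i.d.\ from $P$ and
\[
n>C\max\left(\frac{\nu^2\log(1/\delta)}{\geneps^2},\ \frac{T\,\omega(\F)+\nu\log(1/\delta)}{\geneps\sqrt\rho}\right),
\]
then $\prob\big(\bar J(\fpriv)\le\inf_{\f\in\F}\bar J(\f)+\geneps\big)\ge1-2\delta$.
\end{theorem}

\begin{proof}
The bound on $T$ follows from Lemma~\ref{lem:net}. The Rademacher bound for Lipschitz losses of linear predictions \cite{BM}, which needs no convexity, states that with probability at least $1-\delta$,
\[
\sup_{\f\in\F}|J(\f,\D)-\bar J(\f)|\le C\nu\sqrt{\log(1/\delta)/n}.
\]
The first condition on $n$ makes this at most $\geneps/6$. The second makes the bound of Theorem~\ref{thm:emp} at most $\geneps/3$, since $\omega(\W)\le\omega(\F)$. Passing from $\W$ to $\F$ costs $2\tau=\geneps/3$. The total error is at most $2\cdot\geneps/6+\geneps/3+\geneps/3=\geneps$.
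\end{proof}

\begin{lemma}\label{lem:net}
For every $\tau>0$ there is a finite set $\W\subseteq\F$ such that
\[
\log|\W|\le\min\{d\log(1+4\nu/\tau),\ C\omega(\F)^2/\tau^2\}
\]
and $\min_\W J(\cdot,\D)\le\inf_\F J(\cdot,\D)+2\tau$ for all datasets $\D$.
\end{lemma}

\begin{proof}
Partition $\F$ into at most $M(\tau/2)$ cells of diameter at most $\tau$. From each cell, choose a point at which $\Lambda N$ is within $\tau$ of its infimum over the cell. The empirical loss varies by at most $\tau$ on a cell, which gives the approximation bound. The size bound follows from the volume estimate for $M$ and from \eqref{eq:sud}.
\end{proof}

\subsection{Applications}

Take $\F$ to be the ball of radius $\nu$, set $\Lambda=0$, and choose $\rho$ as in \eqref{eq:rho}. Theorems~\ref{thm:priv} and~\ref{thm:gen} then give the counterpart of \eqref{eq:cms}.

\begin{corollary}[Arbitrary Lipschitz losses]\label{cor:ball}
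Let $\ell$ be $1$-Lipschitz, $\priveps\le1$, $0<\delta_p\le1/e$ and $\geneps\le\nu$. There is an $(\priveps,\delta_p)$-differentially private algorithm with $\norm{\fpriv}\le\nu$ such that, for every $P$ and every $\fopt$ of norm at most $\nu$, we have $L(\fpriv)\le L(\fopt)+\geneps$ with probability at least $1-2\delta$ once
\[
n>C\max\left(\frac{\nu^2\log(1/\delta)}{\geneps^2},\ \frac{\nu\,\big(T\sqrt d+\log(1/\delta)\big)\sqrt{\log(1/\delta_p)}}{\geneps\priveps}\right).
\]
Here $T\le C\log(2+d\log(2\nu/\geneps))$.
\end{corollary}

\noindent\textbf{Remark:} For $\delta_p=0$, choose $2^T\in[2\sqrt d,4\sqrt d)$ and $\sqrt\rho=2^{-T}\priveps$, and use the second claim of Theorem~\ref{thm:priv}. By Theorem~\ref{thm:emp}, the second term above becomes $\nu\big(d\log(2d\nu/\geneps)+\sqrt d\log(1/\delta)\big)/(\geneps\priveps)$. A bound of this kind also follows from the exponential mechanism, and we do not claim it as new.

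\medskip
Other hypothesis sets are handled by inserting standard width estimates into Theorem~\ref{thm:gen}. The table lists the privacy term of the sample size, in units of $\nu/(\geneps\priveps)$ and without logarithms. In each case the output belongs to $\F$. The last three rows improve on the exponential mechanism even for convex losses.

\begin{center}
\begin{tabular}{l|c|c}
Hypothesis set $\F$ & Exponential mechanism on a net & Theorem~\ref{thm:gen}\\ \hline
$L_2$ ball & $d$ & $\sqrt d$\\
$L_1$ ball & $\min\{d,\nu^2/\geneps^2\}$ & $1$\\
$s$-sparse vectors in the $L_2$ ball & $s$ & $\sqrt s$\\
Sign vectors $\{\pm\nu/\sqrt d\}^d$ & $d$ & $\sqrt d$\\
$m\times m$ matrices of rank $r$ in the Frobenius ball & $rm$ & $\sqrt{rm}$
\end{tabular}
\end{center}

For strongly convex objectives, \cite{CMS} also proves an excess objective bound that decays as $1/n^2$. Algorithm~\ref{alg:main} retains this behavior whenever the objective grows quadratically away from its minimizer, however many local minima it has.

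\begin{corollary}[Quadratic growth]
Take $\W$ from Lemma~\ref{lem:net}, and take $T$ large enough that $\log|\W|/\beta_{T+1}\le n\tau$. Suppose that $\f^*\in\F$ and $\mu>0$ satisfy $J(\f,\D)-J(\f^*,\D)\ge\frac\mu2\norm{\f-\f^*}^2$ for all $\f\in\F$. Then
\[
\E\,J(\fpriv,\D)-J(\f^*,\D)\le\frac{1800\,T^2d}{\mu n^2\rho}+6\tau.
\]
\end{corollary}

\begin{proof}
Let $H=-n(J(\cdot,\D)-J(\f^*,\D))$ and take $G_0=H-\lambda q$. Iterating \eqref{eq:grad} shows that $\nabla\Phi_0(G_0)$ is the law of $\fpriv$. By convexity of $\Phi_0$,
\[
-\tfrac12\E H(\fpriv)\le\Phi_0(H/2-\lambda q)-\Phi_0(H-\lambda q).
\]
Lemmas~\ref{lem:value} and~\ref{lem:net} give $\Phi_0(H-\lambda q)\ge-2n\tau$. Since $\E\,\g^T\f^*=0$, Lemma~\ref{lem:value} also gives
\[
\Phi_0(H/2-\lambda q)\le\E\sup_{\f}\Big(\sigma\sqrt T\,\g^T(\f-\f^*)-\frac{n\mu}4\norm{\f-\f^*}^2\Big)+n\tau=\frac{\sigma^2Td}{n\mu}+n\tau.
\]
Combine these bounds and multiply by $2/n$.
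\end{proof}

\subsection{A lower bound for every hypothesis set}

We next show that the Gaussian width is the correct measure for each $\F$. The hard instances have a linear loss and a quadratic regularizer. Thus arbitrary Lipschitz losses and regularizers are harder than these simple convex ones by logarithmic factors at most. The proof is a packing argument of the usual kind \cite{BST,BS}.

\begin{theorem}\label{thm:lower}
Let $\F\subset\bbR^d$ be bounded, with at least two points. Let $\rho\le1/8$, $n\ge\sqrt{d/\rho}$ and $\ell(z)=-z$. There are $\Lambda>0$ and $\bc\in\bbR^d$ for which the following holds with $N(\f)=\frac12\norm{\f-\bc}^2$. For every $\rho$-zCDP algorithm with outputs in $\F$, there is a dataset $\D$ on which, with probability at least $1/7$,
\[
J(\fpriv,\D)-\inf_{\f\in\F}J(\f,\D)\ge\frac{\omega(\F)}{Cn\sqrt\rho\,\log(2d)}.
\]
\end{theorem}

\begin{proof}
With $S$ as in \eqref{eq:sud}, choose $r$ such that $r\sqrt{\log M(r)}\ge S/2>0$. Then $\log M(4r)\le S^2/(16r^2)\le\frac14\log M(r)$. Cover $\F$ by $M(4r)$ balls of radius $4r$. One of them, with center $\bc$, contains $K\ge M(r)^{3/4}$ points $\f_1,\dots,\f_K$ of $\F$ whose pairwise distances exceed $r$. We have $K\ge2$, and $K\le9^d$ by comparing volumes. Hence $k=\lfloor\sqrt{(\log K)/(4\rho)}\rfloor$ lies between $1$ and $n$. Set $\Lambda=k/(4rn)$.

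Let $\D_0$ consist of $n$ copies of $(\mathbf 0,1)$. For $1\le a\le K$, form $\D_a$ by replacing the first $k$ entries with $((\f_a-\bc)/(4r),1)$. Completing the square gives
\[
J(\f,\D_a)-J(\f_a,\D_a)=\frac{k}{8rn}\norm{\f-\f_a}^2.
\]
Let $Q_a$ be the output law on $\D_a$. The events $E_a=\{\norm{\fpriv-\f_a}<r/2\}$ are disjoint, so $Q_0(E_a)\le1/K$ for some $a$. Also $D_2(Q_a\|Q_0)\le2k^2\rho\le\frac12\log K$. By the Cauchy--Schwarz inequality,
\[
Q_a(E_a)\le\big(e^{D_2(Q_a\|Q_0)}\,Q_0(E_a)\big)^{1/2}\le K^{-1/4}<6/7.
\]
Outside $E_a$, the excess objective is at least $kr/(32n)\ge S/(Cn\sqrt\rho)$. The theorem follows from \eqref{eq:sud}.
\end{proof}

\section{Kernel methods}

If the output is allowed to have large norm, the dimension can be removed altogether. We reduce to Theorem~\ref{thm:gen} by a random projection, following the reductions used for convex losses in \cite{ABGMU,BMS}.

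Let the features lie in the unit ball of a separable Hilbert space $\mathcal H$ with orthonormal basis $(\mathbf e_i)$. This includes $\bbR^d$ and the feature spaces of continuous kernels on $\bbR^d$ that are bounded by one. For independent standard Gaussians $g_{ai}$, define $\Pi\x\in\bbR^k$ by
\[
(\Pi\x)_a=k^{-1/2}\sum_ig_{ai}\langle\x,\mathbf e_i\rangle .
\]
For each fixed $\x$ these series converge almost surely; otherwise we set $\Pi\x=\mathbf 0$. Let $\bar\x=\Pi\x/\max\{1,\norm{\Pi\x}\}$.

We apply the algorithm of Theorem~\ref{thm:gen} to the examples $(\bar\x_i,y_i)$, with $\Lambda=0$, accuracy $\geneps/2$, and the ball of radius $2\nu$ in $\bbR^k$. If it returns $\bv$, we release the predictor $\fpriv(\x)=\bv^T\Pi\x$. When $\mathcal H=\bbR^d$, this is the linear classifier $\Pi^T\bv$.

\begin{theorem}\label{thm:kernel}
Let $\ell$ be $1$-Lipschitz, $\rho\le1$ and $\geneps\le\nu$. Take $k=\lceil C_1\nu^2\log(1/\delta)/\geneps^2\rceil$ for a sufficiently large constant $C_1$. The procedure above satisfies $\rho$-zCDP. If $\norm{\fopt}_{\mathcal H}\le\nu$ and
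\[
n>C\,\frac{\nu^2\log(2\nu/\geneps)\log(1/\delta)}{\geneps^2\sqrt\rho},
\]
then $\prob\big(L(\fpriv)\le L(\fopt)+\geneps\big)\ge1-3\delta$.
\end{theorem}

\begin{proof}
The map $\Pi$ is independent of the data, and $\norm{\bar\x}\le1$ always. Privacy therefore follows from Theorem~\ref{thm:priv}.

Let $p=\log(1/\delta)$, so that $1\le p\le k$. The error $e(\bu,\bu')=(\Pi\bu)^T\Pi\bu'-\langle\bu,\bu'\rangle$ is an average of $k$ independent centered products of two Gaussians. By Bernstein's inequality, its $L_p$ norm is at most $C\norm{\bu}_{\mathcal H}\norm{\bu'}_{\mathcal H}\sqrt{p/k}$. Define the following function of $\Pi$:
\[
Y=\frac{\E_\x|e(\fopt,\x)|}{\nu}+\E_\x|e(\x,\x)|+\frac{|e(\fopt,\fopt)|}{\nu^2}.
\]
Minkowski's inequality bounds its $L_p$ norm by $C\sqrt{p/k}$. For large $C_1$, Markov's inequality applied to $Y^p$ shows that $Y\le\geneps/(10\nu)$ with probability at least $1-\delta$. Fix such a $\Pi$.

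Then $\norm{\Pi\fopt}\le2\nu$, and the predictor $\x\mapsto(\Pi\fopt)^T\Pi\x$ has expected loss at most $L(\fopt)+\geneps/10$. Moreover, $\norm{\bar\x-\Pi\x}=(\norm{\Pi\x}-1)_+\le|e(\x,\x)|$. So exchanging $\bar\x$ and $\Pi\x$ changes the expected loss of any vector of norm at most $2\nu$ by at most $\geneps/5$.

In the projected problem, the width is at most $2\nu\sqrt k$ and $T\le C\log(2p\nu/\geneps)$. Hence $T\sqrt k\le C(\nu/\geneps)\,p\log(2\nu/\geneps)$, and the assumed $n$ meets the conditions of Theorem~\ref{thm:gen}. With probability at least $1-2\delta$, the excess loss on the clipped features is then at most $\geneps/2$. The total error is at most $\geneps/2+2\cdot\geneps/5+\geneps/10=\geneps$.
\end{proof}

With $\rho$ as in \eqref{eq:rho}, the sample size is $\tilde O(\nu^2/(\geneps^2\priveps))$. The exponential mechanism after the same projection needs $\tilde O(\nu^3/(\geneps^3\priveps))$ examples. By the lower bound of \cite{ABGMU}, our bound is optimal up to logarithms for linear classifiers, even among convex losses.

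\section{Discussions and Conclusions}

We have shown that the convexity and smoothness assumptions behind objective perturbation can be dropped at a logarithmic cost in sample size. For Lipschitz losses of linear predictions, the price of concentrated differential privacy in regularized ERM is governed by the Gaussian width of the hypothesis set. This parallels non-private learning, where the contraction principle bounds the complexity of every Lipschitz loss by that of the linear one.

One open question is whether the factor $T$ in Theorem~\ref{thm:emp} is necessary. A factor $\sqrt T$ comes from accumulating privacy loss over the stages, and another from accumulating their noise. Our proof allows all of $\b_1,\dots,\b_T$ to be published, so an analysis that keeps them hidden may do better.

A second question is computational. Algorithm~\ref{alg:main} requires nested partition functions. It would be useful to know whether the same rate can be reached with polynomially many calls to a non-private solver for the perturbed objective.

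\begin{thebibliography}{99}\small
\bibitem{ABGMU} R. Arora, R. Bassily, C. Guzm\'an, M. Menart and E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
\bibitem{BM} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3, 2002.
\bibitem{BFTT} R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
\bibitem{BMS} R. Bassily, M. Mohri and A. T. Suresh. Differentially private learning with margin guarantees. NeurIPS, 2022.
\bibitem{BST} R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1999.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
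\bibitem{CMS} K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. JMLR 12, 2011. arXiv:0912.0071.
\bibitem{CC} D. Cortild and C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA 23, 2013.
\bibitem{GG} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
\bibitem{GLOT} A. Ganesh, D. Liu, S. Oh and A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. NeurIPS, 2023.
\bibitem{GLL} S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
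\bibitem{JT} P. Jain and A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
\bibitem{KST} D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Mau} A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{NRVW} S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. ICML, 2020.
\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{SSTT} S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
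\bibitem{TTZ} K. Talwar, A. Thakurta and L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}, first edition. Cambridge University Press, 2018.
\bibitem{Vit} R. A. Vitale. The Wills functional and Gaussian processes. Ann. Probab. 24, 1996.
\bibitem{WA} A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
\end{thebibliography}

\end{document}
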